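\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
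\newcommand{\by}{\mathbf{y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ts}{\widetilde{\sigma}}

\begin{document}

\title{A short proof of the eigenstructure asymptotics for ultra-high-dimensional spiked sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seo \cite{seo26} determined the eigenvalue locations and eigenvector projections of a sample covariance matrix with a generalized spiked population when $p\asymp n^{\alpha}$, $\alpha>1$. We give a shorter proof of all three main theorems of that paper under the same assumptions, and improve two of the error bounds. The one resolvent estimate we need is proved directly, by revealing the observations one at a time. The theorems follow by linear algebra from this estimate and the known rigidity of the non-spiked eigenvalues.
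\end{abstract}

\section{Introduction}

Principal component analysis uses the leading eigenvalues and eigenvectors of a sample covariance matrix as estimates of the population ones. These estimates are consistent for fixed dimension $p$ and growing sample size $n$, but they are biased once $p$ is as large as $n$. The spiked model of Johnstone \cite{johnstone01}, where the population covariance differs from the identity in finitely many directions, is the standard setting in which to compute the bias.

We consider a model that allows both a general background covariance and a much larger dimension:
\[
\widetilde Q=\widetilde\Sigma^{1/2}XX^{\top}\widetilde\Sigma^{1/2},\qquad
\widetilde\Sigma=\Sigma_0+\sum_{i=1}^r\mathsf d_i\sigma_i\bv_i\bv_i^{\top},\qquad p\asymp n^{\alpha},\quad\alpha>1 .
\]
Here $X$ is a $p\times n$ matrix with independent entries and $(\sigma_i,\bv_i)$ are eigenpairs of $\Sigma_0$. Seo \cite{seo26} found the first-order behavior of the nonzero eigenvalues of $\widetilde Q$, of the projections of its eigenvectors onto the $\bv_j$, and of weighted sums of these projections. Our purpose is to prove these results more simply and from fewer inputs.

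\subsection{Related works}

Outlier eigenvalues in the spiked model were identified by Baik, Ben Arous and P\'ech\'e \cite{bbp05}, and their eigenvectors by Paul \cite{paul07}. High-probability estimates for outliers and non-outliers were obtained in \cite{bkyy16} for $\Sigma_0=I$, and in \cite{ding21} for general $\Sigma_0$ with $p\asymp n$. For $\alpha>1$ and general $\Sigma_0$, the non-spiked matrix was analyzed in \cite{dw23,dhw23}, and outlier eigenvalues were studied in \cite{jing25}. The proof in \cite{seo26} follows the scheme of \cite{bkyy16}. It takes two probabilistic inputs from \cite{dw23,dhw23}: eigenvalue rigidity, and an anisotropic local law of the type proved by Knowles and Yin \cite{ky17}.

Several ideas used below come from earlier work. Interpolating between a resolvent and its deterministic equivalent, by adding one observation while removing a multiple of the population covariance, is due to Cheng and Montanari \cite{cm24}, who used it for ridge regression. We run a version of it close to the spectrum. The way we control it there, with a stopping time, the Ward identity and Gronwall's inequality, is a discrete form of the method of characteristics \cite{hl19,vsw19}. For $p\asymp n$, Ma and Misiakiewicz \cite{mm26} proved the anisotropic law from concentration of quadratic forms alone, using a continuous flow and a comparison step; see also \cite{edge26} for a martingale obtained by resampling observations. The reduction to an $r\times r$ matrix and the use of the eigenvector equation for outliers are classical; see \cite{bn11}. Reaching weighted sums by perturbing the population covariance is an idea of \cite{dly24}, also used in \cite{seo26}.

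\subsection{An overview of main results and proofs}

We work with the $n\times n$ companion of $\widetilde Q$. It is a positive rank-$r$ perturbation of $W=X^{\top}\Sigma_0X$ along the vectors $\by_j=(p/n)^{1/4}X^{\top}\bv_j$. Lemma \ref{lem:local} estimates $\by_j^{\top}(W-z)^{-1}\by_l$ using the Sherman--Morrison formula and Burkholder's inequality. It replaces the anisotropic local law imported in \cite{seo26}, and its proof needs no entrywise law, fluctuation averaging or comparison with Gaussian matrices. The remaining steps change as follows.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Quantity & Argument in \cite{seo26} & Argument here\\
\hline
Outlier eigenvalues & permissible regions, Rouch\'e's theorem & a sign count at two points\\
Other eigenvalues & eigenvalue sticking, a counting argument & interlacing\\
Eigenvectors & contour integrals, expansions, an auxiliary spike & the identity \eqref{eq:key}\\
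Weighted sums & a refined expansion, a two-resolvent estimate & Ky Fan's maximum principle\\
\hline
\end{tabular}
\end{center}

We quote two results on the non-spiked model, both of which are also quoted in \cite{seo26}. They are the existence and support of its limiting law \cite{dw23}, and the rigidity of its eigenvalues \cite{dhw23}. Outside Theorem \ref{thm:values} (ii), rigidity serves only to confine the spectrum of $W$ to within $o(1)$ of that support. The sticking estimate of \cite{seo26} is an intermediate step there and is not part of its theorems; we neither use nor reprove it.

\subsubsection*{Organization}
Section \ref{sec:model} sets up the model and its limiting law, and Section \ref{sec:results} states the theorems. Appendix \ref{app:local} proves the resolvent estimate, and Appendix \ref{app:proof} deduces the theorems.

\subsubsection*{Notation}
Throughout, $n$ is large and constants do not depend on $n$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. We set $[k]=\{1,\dots,k\}$ and $z=E+\ii\eta$, and $\mathbb C_+$ is the half-plane $\eta>0$. For a matrix $A$, $\|A\|$ and $\|A\|_\F$ are the operator and Frobenius norms, and $\im A=(A-A^*)/2\ii$. Scalars are identified with multiples of the identity matrix.

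\section{Model}\label{sec:model}

\subsection{The spiked model and its assumptions}

Let $\bv_1,\dots,\bv_p$ be a deterministic orthonormal basis of $\mathbb R^p$, fix $r\in\mathbb N$, and put
\[
\Sigma_0=\sum_{j=1}^p\sigma_j\bv_j\bv_j^{\top},\qquad
\widetilde\Sigma=\sum_{j=1}^p\ts_j\bv_j\bv_j^{\top},
\]
where $\ts_j=(1+\mathsf d_j)\sigma_j$ for $j\le r$ and $\ts_j=\sigma_j$ for $j>r$. The $\sigma_j$ are deterministic and need not be ordered. We use the rescaled parameters
\[
\phi=p/n,\qquad s_j=\phi^{-1/2}\sigma_j,\qquad\theta_j=\phi^{-1/2}\ts_j,\qquad\beta_j=\theta_j-s_j .
\]
In this notation the hypotheses of \cite{seo26} read as follows.

\begin{assump}\label{ass}
There are constants $\alpha>1$ and $\varsigma,\varpi\in(0,1)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $p\asymp n^{\alpha}$.
\item The entries of the $p\times n$ matrix $(pn)^{1/4}X$ are real and i.i.d., with mean $0$ and variance $1$. Each of their absolute moments is bounded uniformly in $n$.
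\item $\varsigma\le\sigma_j\le\varsigma^{-1}$ for all $j\in[p]$.
\item $\sfc_1+\varpi<-1/\theta_i<-\varpi$ for $i\in[r]$, and $\theta_i-\theta_{i+1}>\varpi$ for $i<r$. Here $\sfc_1<0$ is the critical point defined in Section \ref{ssec:law}.
\end{enumerate}
\end{assump}

\subsection{Asymptotic law of the non-spiked model}\label{ssec:law}

Let $\fm_k=p^{-1}\sum_j\sigma_j^k$ and $\mu=\phi^{1/2}\fm_1$, and define
\begin{equation}\label{eq:f}
f(x)=-\frac1x+\frac{\phi^{1/2}}p\sum_{j=1}^p\frac{\sigma_j}{1+s_jx}
=\mu-\frac1x-\frac xp\sum_{j=1}^p\frac{\sigma_j^2}{1+s_jx}.
\end{equation}
We take the following from \cite[Lemmas 2.3 and 2.5]{dw23}. For $z\in\mathbb C_+$, the equation $f(m)=z$ has exactly one solution $m=m(z)\in\mathbb C_+$, and $m(z)=\int(x-z)^{-1}\varrho(\dd x)$ for a probability measure $\varrho$ on $[0,\infty)$. For large $n$, the function $f$ has two real critical points $\sfc_1<\sfc_2$, and
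\[
\operatorname{supp}\varrho\cap(0,\infty)=[\gamma_-,\gamma_+],\qquad\gamma_+=f(\sfc_1),\quad\gamma_-=f(\sfc_2).
\]
The next lemma is also known. We include its short proof.

\begin{lem}\label{lem:law}
Under Assumption \ref{ass} (i)--(iii), the following hold.
\begin{enumerate}[label=(\arabic*)]
\item $\sfc_1=-\fm_2^{-1/2}+o(1)$, $\sfc_2=\fm_2^{-1/2}+o(1)$ and $\gamma_\pm=\mu\pm2\fm_2^{1/2}+o(1)$.
\item $\varrho$ is supported on $[\gamma_-,\gamma_+]$. For fixed $L$, and $z\in\mathbb C_+$ with $|z-\mu|\le L$, we have $|m(z)|\asymp1$ and $\im m(z)\gtrsim\eta$.
\item $\varrho$ has a density comparable to $\sqrt{(\gamma_+-E)(E-\gamma_-)}$ on its support.
\end{enumerate}
\end{lem}

\begin{proof}
On any fixed disc, $f(x)-(\mu-1/x-\fm_2x)$ is holomorphic and $O(\phi^{-1/2})$. This gives (1).

The imaginary part of $f(m)=z$ gives $|m|^{-2}>p^{-1}\sum_j\sigma_j^2|1+s_jm|^{-2}$. Hence $\sigma_j|m|<1+s_j|m|$ for some $j$, and so $|m|\le2/\varsigma$ on $\mathbb C_+$. In particular, $\varrho$ has a density and no atom at $0$. Then \eqref{eq:f} gives $1/|m|\le|z-\mu|+C$, and $\im m=\eta\int|x-z|^{-2}\varrho(\dd x)\gtrsim\eta$. This proves (2).

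The holomorphic function $x(\gamma_+-f(x))=\fm_2(x-\sfc_1)^2+o(1)$ has a double zero at $\sfc_1$. By the maximum principle, it equals $(1+o(1))\fm_2(x-\sfc_1)^2$ on fixed discs. The same holds with $\gamma_-$ and $\sfc_2$. For almost every $E\in(\gamma_-,\gamma_+)$, the boundary value $x=m(E+\ii0)$ exists and solves $f(x)=E$. Thus $\zeta=(x-\sfc_1)/(x-\sfc_2)$ satisfies $\zeta^2=-(1+o(1))(\gamma_+-E)/(E-\gamma_-)$. It follows that
\[
\im x=(\sfc_2-\sfc_1)\frac{|\im\zeta|}{|\zeta-1|^2}\asymp\frac{|\zeta|}{1+|\zeta|^2}\asymp\sqrt{(\gamma_+-E)(E-\gamma_-)},
\]
which is (3).
\end{proof}

By (1) and Assumption \ref{ass} (iv), $\theta_j\asymp\beta_j\asymp1$ for $j\le r$. For $j>r$ we have $\beta_j=0$.

\section{Main results}\label{sec:results}

\begin{defn}[Stochastic domination]
An event holds \emph{with high probability} if, for every $D>0$, its probability is at least $1-n^{-D}$ for large $n$. We write $\mathsf X\prec\mathsf Y$, or $\mathsf X=O_\prec(\mathsf Y)$, if for every $\epsilon>0$ we have $|\mathsf X|\le n^{\epsilon}\mathsf Y$ with high probability. Such statements are uniform in all indices and parameters that have not been declared constant.
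\end{defn}

By a union bound, polynomially many such estimates hold simultaneously. Let $\tl_1\ge\dots\ge\tl_p$ be the eigenvalues of $\widetilde Q$, with orthonormal eigenvectors $\tu_1,\dots,\tu_p$. The three theorems below are those of \cite[Section 3]{seo26}, apart from the improvements noted in Remark \ref{rem:compare}.

\subsection{Eigenvalue locations}

For $i\in[r]$, put $\fa_i=f(-1/\theta_i)$. For $i\in[n]$, define $\gamma_i\in[\gamma_-,\gamma_+]$ and $\varepsilon_i$ by
\[
\varrho([\gamma_i,\infty))=i/n,\qquad\varepsilon_i=\min\{i,n+1-i\}^{-1/3}n^{-2/3}.
\]

\begin{thm}\label{thm:values}
Under Assumption \ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item $|\tl_i-\fa_i|\prec n^{-1/2}$ for $i\in[r]$;
\item $|\tl_i-\gamma_{i-r}|\prec\varepsilon_i$ for $r<i\le n$.
\end{enumerate}
\end{thm}

\begin{example}
For $\Sigma_0=I$ we get $\fa_i=\phi^{-1/2}(1+\mathsf d_i)+\phi^{1/2}(1+\mathsf d_i^{-1})$, the outlier location of \cite{bkyy16}.
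\end{example}

\subsection{Eigenvector projections}

For $i\in[r]$, put $\fb_i=f'(-1/\theta_i)/(\theta_i\fa_i)$.

\begin{thm}\label{thm:vectors}
Under Assumption \ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item $\langle\tu_i,\bv_i\rangle^2=\fb_i+O_\prec(p^{-1/2})$ for $i\in[r]$;
\item for all other pairs $(i,j)\in[n]\times[p]$,
\[
\langle\tu_i,\bv_j\rangle^2\prec\frac{\ts_j}p\asymp
\begin{cases}(pn)^{-1/2},&j\le r,\\ p^{-1},&j>r.\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:sums}
Under Assumption \ref{ass}, let $\ell_1,\dots,\ell_p$ be deterministic real numbers with $|\ell_j|\lesssim1$. Then, for $i\in[r]$,
\begin{equation}\label{eq:sums}
\sum_{j=r+1}^p\ell_j\langle\tu_i,\bv_j\rangle^2
=\frac{\phi^{1/2}}{p\,\fa_i}\sum_{j=1}^p\frac{\ell_j\sigma_j}{(1-\sigma_j/\ts_i)^2}+O_\prec(\phi^{-1/2}n^{-1/4}).
\end{equation}
\end{thm}

\begin{rem}\label{rem:compare}
In \cite{seo26} the main term of \eqref{eq:sums} is written as
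\[
\phi^{-1}\fa_i\fb_i\ts_i\cdot\frac{\phi\,m'(\fa_i)}{p\,\fa_i}\sum_{j=1}^p\frac{\ell_j/\sigma_j}{(\phi^{-1/2}m(\fa_i)+\sigma_j^{-1})^2}.
\]
The two expressions agree because $m(\fa_i)=-1/\theta_i$ and $m'(\fa_i)=1/f'(-1/\theta_i)$; see \eqref{eq:a}. The error there is $n^{-1/4}$. For distinct $i,j\in[r]$, the bound there on $\langle\tu_i,\bv_j\rangle^2$ is $p^{-1/2}$. All other bounds are the same as ours.
\end{rem}

\appendix

\section{Local laws}\label{app:local}

This appendix uses only Assumption \ref{ass} (i)--(iii). Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the non-spiked matrix $W=X^{\top}\Sigma_0X$. The rigidity estimate of Ding, Hu and Wang \cite[Lemma A.2]{dhw23} states that, under these assumptions,
\begin{equation}\label{eq:rigidity}
|\lambda_i-\gamma_i|\prec\varepsilon_i,\qquad i\in[n].
\end{equation}
We do not use it before Lemma \ref{lem:outside}.

Let $\bg_1,\dots,\bg_n$ be the columns of $(pn)^{1/4}X$, and let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ of them. For a complex $p\times p$ matrix $F$, write $Z_k(F)=\bg_k^{\top}F\bg_k-\tr F$. If $F$ is deterministic and $q\ge2$, then $\mathbb E|Z_k(F)|^q\le C_q\|F\|_\F^q$ by \cite[Lemma B.26]{bs10}.

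Now suppose that each $F_k$ is $\mathcal F_{k-1}$-measurable and $\|F_k\|_\F\le e_k$, with $e_k$ deterministic. The $Z_k(F_k)$ are then martingale differences, and the inequalities of Burkholder, Minkowski and Markov give
\begin{equation}\label{eq:mart}
Z_k(F_k)\prec e_k,\qquad\sum_{l\le k}Z_l(F_l)\prec\Big(\sum_{l\le k}e_l^2\Big)^{1/2}.
\end{equation}

Put $\by_j=\phi^{1/4}X^{\top}\bv_j$. Since $\|\by_j\|^2=1+n^{-1}\sum_kZ_k(\bv_j\bv_j^{\top})$, we have
\begin{equation}\label{eq:y}
\max_{j\in[p]}\|\by_j\|\le2\quad\text{with high probability.}
\end{equation}
For $j,l\in[p]$, define
\[
G(z)=(W-z)^{-1},\qquad S_{jl}=\by_j^{\top}G\by_l,\qquad\Pi_j=\frac m{1+s_jm},\qquad\Delta_{jl}=S_{jl}-\delta_{jl}\Pi_j .
\]

\begin{lem}[Local law]\label{lem:local}
For constants $L,\delta>0$, let
\[
\bD=\{z\in\mathbb C_+:\ |z-\mu|\le L,\ n\eta\im m(z)\ge n^{\delta}\},\qquad\Psi(z)=\sqrt{\frac{\im m(z)}{n\eta}} .
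\]
Then $\sup_{z\in\bD}\max_{j,l}|\Delta_{jl}(z)|/\Psi(z)\prec1$.
\end{lem}

\begin{proof}
On $\bD$ we have $\eta\ge1/n$ and $\Psi\gtrsim n^{-1/2}$. On the event \eqref{eq:y}, the functions $\Delta_{jl}$ and $\Psi$ are therefore $n^C$-Lipschitz on $\bD$. By a union bound over a net, it suffices to treat one deterministic $z\in\bD$, with bounds uniform in $z$.

\medskip\noindent\emph{Step 1: The interpolation.} Set
\[
\omega=-zm(z),\qquad\nu=-\frac{\im\omega}{|\omega|},\qquad t_k=n-k+\frac{\varsigma\eta\sqrt{pn}}{\nu|\omega|}\quad(0\le k\le n).
\]
By Lemma \ref{lem:law}, $|\omega|\asymp\phi^{1/2}$ and $-\im\omega=\int x\eta|x-z|^{-2}\varrho(\dd x)\asymp\phi^{1/2}\im m$. Hence
\begin{equation}\label{eq:scales}
0<\nu\le1,\qquad\nu\asymp\im m,\qquad t_n\asymp\Psi^{-2},\qquad\nu^2t_k\gtrsim n^{\delta}.
\end{equation}
We replace each observation not yet revealed by the scalar $\omega$:
\[
A_k=\sum_{l\le k}\bg_l\bg_l^{\top}+(n-k)\omega-z\sqrt{pn}\,\Sigma_0^{-1},\qquad M_k=\omega A_k^{-1}.
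\]
These matrices are complex symmetric. By the choice of $t_k$,
\begin{equation}\label{eq:imA}
-\im A_k\ge\nu|\omega|t_k,\qquad\text{so $A_k$ is invertible and}\quad\|M_k\|\le(\nu t_k)^{-1}.
\end{equation}

The eigenvalue of $A_0$ at $\bv_j$ is $-z\sqrt{pn}\,(1+s_jm)/\sigma_j$, so that of $M_0$ is $\sigma_j\Pi_j/\sqrt{pn}$. The equation $f(m)=z$ thus says that
\begin{equation}\label{eq:trM0}
\omega+\tr M_0=1 .
\end{equation}
At the other end, the Woodbury identity gives $M_n=m\,(\Sigma_0-\Sigma_0XGX^{\top}\Sigma_0)/\sqrt{pn}$. Since $\Pi_j=m-s_jm\Pi_j$, we obtain
\[
p\,\bv_j^{\top}(M_n-M_0)\bv_l=-m\sigma_j\sigma_l\Delta_{jl}.
\]
For a deterministic unit vector $\bv\in\mathbb R^p$, put
\[
T_k=\tr(M_k-M_0),\qquad V_k=p\,\bv^{\top}(M_k-M_0)\bv .
\]
By polarization, it is enough to prove that $V_n\prec t_n^{-1/2}$.

\medskip\noindent\emph{Step 2: The Ward identity.} From $\im A_k^{-1}=(A_k^{-1})^*(-\im A_k)A_k^{-1}$ and \eqref{eq:imA},
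\[
t_kM_k^*M_k\le\frac{|\omega|}\nu\im A_k^{-1}=J+\frac{|\omega|}\nu\im\frac{M_k-M_0}\omega,\qquad J=\frac{|\omega|}\nu\im A_0^{-1}.
\]
By \eqref{eq:trM0}, $\tr J=(|\omega|/\nu)\im(1/\omega)=1$. The eigenvalues of $A_0$ have mutually comparable moduli. Their imaginary parts $-(n\nu|\omega|+\eta\sqrt{pn}/\sigma_j)$ are mutually comparable too. So the $p$ eigenvalues of $J$ are positive and mutually comparable, which gives $\|J\|\le C/p$. Therefore
\begin{equation}\label{eq:ward}
t_k\|M_k\|_\F^2\le1+|T_k|/\nu,\qquad t_k\,p\|M_k\bv\|^2\le C+|V_k|/\nu .
\end{equation}
It will matter that the first bound starts with exactly $1$.

\medskip\noindent\emph{Step 3: One increment.} Let $\tau$ be the first $k\in[n]$ for which
\begin{equation}\label{eq:stop}
|T_k|>t_k^{-1/2}\quad\text{or}\quad|V_k|>\nu,
\end{equation}
and let $\tau=n$ if there is none. All estimates in this step are made on the event $\{k\le\tau\}$. This event belongs to $\mathcal F_{k-1}$, so its indicator may be included in the matrices to which we apply \eqref{eq:mart}.

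Abbreviate $t=t_k$ and $M=M_{k-1}$, and let $B=\omega(A_{k-1}-\omega)^{-1}$, which is $\mathcal F_{k-1}$-measurable. Since $\im(A_{k-1}-\omega)=\im A_k$, we have $\|B\|\le(\nu t)^{-1}$. Since $B^{-1}=M^{-1}-1$, we have $B=(1+B)M$ and $M=B-B^2+BMB$. Now \eqref{eq:ward} at time $k-1$ and \eqref{eq:scales} give
\begin{equation}\label{eq:B}
\|B\|_\F^2\le\frac1t\Big(1+\frac1{\nu t}\Big)^2\Big(1+\frac1{\nu\sqrt t}\Big)\le\frac1t+\frac C{\nu t^{3/2}}\lesssim\frac1t,\qquad p\|B\bv\|^2\lesssim\frac1t .
\end{equation}
The Sherman--Morrison formula and \eqref{eq:trM0} give
\[
M_k=B-\frac{B\bg_k\bg_k^{\top}B}{1+\xi},\qquad\xi=\omega+\bg_k^{\top}B\bg_k-1=T_{k-1}+Z_k(B)+\tr(BM).
\]
Here $|\tr(BM)|\le\|B\|_\F\|M\|_\F\lesssim1/t$. Thus $\xi\prec t^{-1/2}$, and $|\xi|\le1/2$ with high probability. For any matrix $P$, with $F=BPB$, the formulas for $M_k$ and $M$ yield the exact identity
\begin{equation}\label{eq:incr}
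\tr P(M_k-M_{k-1})=\frac{\xi\tr F-Z_k(F)}{1+\xi}-\tr(FM).
\end{equation}
We use it with $P=p\bv\bv^{\top}$ and with $P=I$. In both cases $F$ has trace norm $O(1/t)$ by \eqref{eq:B}, so $|\tr F|\lesssim t^{-1}$ and $|\tr(FM)|\lesssim\nu^{-1}t^{-2}\lesssim t^{-3/2}$.

For $P=p\bv\bv^{\top}$, this gives
\begin{equation}\label{eq:dV}
V_k-V_{k-1}=-Z_k(F)+O_\prec(t^{-3/2}),\qquad\|F\|_\F\lesssim t^{-1}.
\end{equation}
For $P=I$, we have $\|F\|_\F\le\|B\|\|B\|_\F\lesssim\nu^{-1}t^{-3/2}$. The numerator in \eqref{eq:incr} is then $O_\prec(\nu^{-1}t^{-3/2})$, and replacing the denominator by $1$ costs $O_\prec(\nu^{-1}t^{-2})$. With $F'=(\tr B^2)B-B^2$, we get
\begin{equation}\label{eq:dT}
T_k-T_{k-1}=T_{k-1}\tr B^2+Z_k(F')+O_\prec(\nu^{-1}t^{-2}),\qquad\|F'\|_\F\lesssim\nu^{-1}t^{-3/2}.
\end{equation}
Finally, \eqref{eq:B} and $|T_{k-1}|\le t^{-1/2}$ imply
\begin{equation}\label{eq:drift}
|T_{k-1}\tr B^2|\le|T_{k-1}|/t+C\nu^{-1}t^{-2}.
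\end{equation}

\medskip\noindent\emph{Step 4: Summation.} Fix $\epsilon\in(0,\delta/4)$. We sum \eqref{eq:dV} and \eqref{eq:dT}, using \eqref{eq:mart}, \eqref{eq:drift} and the bound $\sum_{l\le k}t_l^{-a}\lesssim t_k^{1-a}$ for $a>1$. With high probability, for all $k\le\tau$,
\[
|V_k|\le n^{\epsilon}t_k^{-1/2},\qquad|T_k|\le U_k+\frac{n^{\epsilon}}{\nu t_k},\qquad\text{where }U_k=\sum_{l=1}^k\frac{|T_{l-1}|}{t_l}.
\]
Because $t_{k-1}=t_k+1$, the second bound gives
\[
t_kU_k=t_kU_{k-1}+|T_{k-1}|\le t_{k-1}U_{k-1}+\frac{n^{\epsilon}}{\nu t_{k-1}} .
\]
This telescopes to $t_kU_k\le n^{\epsilon}(1+\log n)/\nu$. Hence $|T_k|\le n^{\epsilon}(2+\log n)/(\nu t_k)$ for $k\le\tau$. By \eqref{eq:scales}, we conclude that $|T_\tau|=o(t_\tau^{-1/2})$ and $|V_\tau|=o(\nu)$. So \eqref{eq:stop} fails at $k=\tau$, which forces $\tau=n$. Thus $|V_n|\le n^{\epsilon}t_n^{-1/2}$ with high probability.
\end{proof}

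\begin{lem}[Away from the support]\label{lem:outside}
For constants $L,c>0$, let $\bD_{\mathrm o}=\{z\in\mathbb C:|z-\mu|\le L,\ \re z\ge\gamma_++c\}$. Then
\[
\sup_{z\in\bD_{\mathrm o}}\max_{j,l}\big(|\Delta_{jl}(z)|+|\Delta_{jl}'(z)|\big)\prec n^{-1/2}.
\]
\end{lem}

\begin{proof}
On $\bD_{\mathrm o}\cap\mathbb C_+$ we have $\im m\asymp\eta$ and $\Psi\asymp n^{-1/2}$. So Lemma \ref{lem:local}, with $L+1$ in place of $L$, gives the bound on $\Delta_{jl}$ for $\eta\ge n^{-1/2+\delta}$. By \eqref{eq:rigidity} and \eqref{eq:y}, with high probability $\lambda_1\le\gamma_++c/2$ and $|\Delta_{jl}'|\le C$ on $\re z\ge\gamma_++c$. Passing to $0\le\eta<n^{-1/2+\delta}$ therefore costs $O(n^{-1/2+\delta})$, and $\delta>0$ is arbitrary. Complex conjugation covers $\eta<0$. The bound on $\Delta_{jl}'$ follows by Cauchy's estimate from the bound on $\Delta_{jl}$ with $(L+c,c/2)$ in place of $(L,c)$.
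\end{proof}

\section{Proof of the main results}\label{app:proof}

The numbers $\tl_1,\dots,\tl_n$ are the eigenvalues of
\begin{equation}\label{eq:Wt}
\widetilde W=X^{\top}\widetilde\Sigma X=W+\sum_{l\le r}\beta_l\by_l\by_l^{\top}.
\end{equation}

We first record some deterministic facts. On $[\sfc_1,0)$ we have $f''(x)=-2x^{-3}+o(1)\gtrsim1$. Hence $f'>0$ on $(\sfc_1,0)$, and $f$ maps this interval onto $(\gamma_+,\infty)$. Its local holomorphic inverse sends nearby points of $\mathbb C_+$ into $\mathbb C_+$, so it equals $m$ by uniqueness. With $\fa_{r+1}=\gamma_+$, Assumption \ref{ass} (iv) now gives
\begin{equation}\label{eq:a}
m(\fa_i)=-1/\theta_i,\qquad m'(\fa_i)=1/f'(-1/\theta_i),\qquad\fa_i-\fa_{i+1}\asymp1\qquad(i\in[r]).
\end{equation}
Define
\[
h_j=1+\beta_j\Pi_j=\frac{1+\theta_jm}{1+s_jm},\qquad j\in[p].
\]
Then $h_j\equiv1$ for $j>r$. For $j\le r$, we have
\begin{gather}
h_j(\fa_j)=0,\quad\text{and}\quad h_j'(x)\asymp1\ \text{ for real $x$ with }x-\gamma_+\asymp1;\label{eq:h1}\\
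|h_j(z)|\gtrsim1\ \text{ for $z\in\mathbb C_+$ with }|z-\fa_j|\gtrsim1.\label{eq:h2}
\end{gather}
For \eqref{eq:h1}, use $h_j'=\beta_jm'/(1+s_jm)^2$ and $m'(x)=\int(y-x)^{-2}\varrho(\dd y)$. For \eqref{eq:h2}, note that $f'$ is bounded on the disc of radius $\varpi/2$ about $-1/\theta_j$. So $|f(m)-f(-1/\theta_j)|\gtrsim1$ forces $|m+1/\theta_j|\gtrsim1$.

\subsection{Proof of Theorem \ref{thm:values}}

\textbf{Part (i).} For $x>\lambda_1$, let $K$ be the $n\times r$ matrix with columns $\beta_l^{1/2}(x-W)^{-1/2}\by_l$. By \eqref{eq:Wt}, $x-\widetilde W$ is congruent to $1-KK^{\top}$. The number of eigenvalues of $\widetilde W$ above $x$ is therefore the number of negative eigenvalues of
\[
H(x)=1-K^{\top}K=\big(\delta_{jl}h_j(x)+\sqrt{\beta_j\beta_l}\,\Delta_{jl}(x)\big)_{j,l\le r}.
\]
Take $x_\pm=\fa_i\pm n^{-1/2+\epsilon}$ with $\epsilon\in(0,1/2)$. Both points exceed $\lambda_1$ with high probability, by \eqref{eq:rigidity} and \eqref{eq:a}. By \eqref{eq:h1}, $h_j(x_\pm)$ has the sign of $x_\pm-\fa_j$, and $|h_j(x_\pm)|\gtrsim n^{-1/2+\epsilon}$. By Lemma \ref{lem:outside}, $\Delta_{jl}(x_\pm)\prec n^{-1/2}$. So, with high probability, $H(x_-)$ has exactly $i$ negative eigenvalues and $H(x_+)$ has exactly $i-1$. This means that $x_-<\tl_i\le x_+$.

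\medskip\noindent\textbf{Part (ii).} Weyl's inequalities applied to \eqref{eq:Wt} give $\lambda_i\le\tl_i\le\lambda_{i-r}$. By Lemma \ref{lem:law} (3), the density of $\varrho$ at its upper $u$-quantile is comparable to $\min\{u,1-u\}^{1/3}$. Since $r$ is fixed,
\[
\gamma_{i-r}-\gamma_i\lesssim\int_{(i-r)/n}^{i/n}\min\{u,1-u\}^{-1/3}\,\dd u\lesssim\varepsilon_i,\qquad\varepsilon_{i-r}\asymp\varepsilon_i .
\]
By \eqref{eq:rigidity}, both $\lambda_i$ and $\lambda_{i-r}$ are then $\gamma_{i-r}+O_\prec(\varepsilon_i)$, and hence so is $\tl_i$. \qed

\subsection{Proof of Theorem \ref{thm:vectors}}

Let $i\in[n]$ and $\lambda=\tl_i$. By Theorem \ref{thm:values}, $\lambda\asymp\phi^{1/2}$ with high probability. Then $\bw_i=\lambda^{-1/2}X^{\top}\widetilde\Sigma^{1/2}\tu_i$ is a unit eigenvector of $\widetilde W$, and $\tu_i=\lambda^{-1/2}\widetilde\Sigma^{1/2}X\bw_i$. With $q_j=\langle\by_j,\bw_i\rangle$, this gives
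\begin{equation}\label{eq:uq}
\langle\tu_i,\bv_j\rangle^2=\theta_jq_j^2/\lambda .
\end{equation}
Part (ii) therefore amounts to showing that $q_j\prec n^{-1/2}$ unless $j=i\le r$.

Let $z=\lambda+\ii\eta$ lie outside the spectrum of $W$. The eigenvector equation reads
\[
(W-z)\bw_i=-\sum_{l\le r}\beta_lq_l\by_l-\ii\eta\bw_i .
\]
Multiplying by $\by_j^{\top}G(z)$, we obtain
\begin{equation}\label{eq:key}
h_j(z)q_j=-\sum_{l\le r}\Delta_{jl}(z)\beta_lq_l-\ii\eta\,\by_j^{\top}G(z)\bw_i,\qquad j\in[p].
\end{equation}
Lemmas \ref{lem:local} and \ref{lem:outside} hold simultaneously in $z$, so they apply at this random point.

\medskip\noindent\textbf{Outliers ($i\le r$).} Take $\eta=0$. For $j\ne i$ we have $|h_j(\lambda)|\gtrsim1$, by Theorem \ref{thm:values} (i), \eqref{eq:a} and \eqref{eq:h1}. Also $|q_l|\le2$ by \eqref{eq:y}. So \eqref{eq:key} and Lemma \ref{lem:outside} give $q_j\prec n^{-1/2}$ for all $j\ne i$.

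The remaining coordinate $q_i$ is fixed by normalization. Since $\bw_i=-\sum_{l\le r}\beta_lq_lG(\lambda)\by_l$ and $G'=G^2$,
\[
1=\sum_{j,l\le r}\beta_j\beta_lq_jq_lS_{jl}'(\lambda)=\beta_i^2\,\Pi_i'(\fa_i)\,q_i^2+O_\prec(n^{-1/2}).
\]
Here we used Lemma \ref{lem:outside}, the bound $\lambda-\fa_i\prec n^{-1/2}$, and the boundedness of $\Pi_i''$ near $\fa_i$. By \eqref{eq:a}, $1+s_im(\fa_i)=\beta_i/\theta_i$, and so $\beta_i^2\Pi_i'(\fa_i)=\theta_i^2/f'(-1/\theta_i)\asymp1$. Therefore
\[
q_i^2=\theta_i^{-2}f'(-1/\theta_i)+O_\prec(n^{-1/2}).
\]
Inserting this into \eqref{eq:uq} proves (i), because $\phi^{-1/2}n^{-1/2}=p^{-1/2}$.

\medskip\noindent\textbf{Non-outliers ($i>r$).} With high probability, $\lambda$ is within $o(1)$ of $[\gamma_-,\gamma_+]$. Fix $\delta\in(0,1)$. By Lemma \ref{lem:law} (2) and continuity, we can choose $\eta\in(0,1)$ with $n\eta\im m(z)=n^{\delta}$. Then $z\in\bD$ for a suitable constant $L$, and $\Psi(z)=n^{-\delta/2}\im m(z)$. By Lemma \ref{lem:local}, with high probability
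\[
\max_{j,l}|\Delta_{jl}(z)|\le n^{-\delta/4}\im m(z)=o(1).
\]
Since $\im\Pi_j=\im m/|1+s_jm|^2$, the last term of \eqref{eq:key} satisfies
\[
|\eta\,\by_j^{\top}G\bw_i|^2\le\eta^2\|G\by_j\|^2=\eta\im S_{jj}\le2\eta\im m=2n^{\delta-1}.
\]
Moreover, $|h_j(z)|\gtrsim1$ for every $j$, by \eqref{eq:a} and \eqref{eq:h2}. So \eqref{eq:key} gives
\[
\max_j|q_j|\le o(1)\max_j|q_j|+Cn^{(\delta-1)/2}.
\]
As $\delta$ is arbitrary, $q_j\prec n^{-1/2}$ for all $j$. \qed

\subsection{Proof of Theorem \ref{thm:sums}}

For $|\sft|\le n^{-1/4}$, let $\sigma_j(\sft)=(1+\sft\ell_j)\sigma_j$ for $j>r$, and leave $\sigma_j$ and $\ts_j$ unchanged for $j\le r$. By Lemma \ref{lem:law} (1), this moves $\sfc_1$ by $o(1)$. The new model therefore satisfies Assumption \ref{ass} with constants $\varsigma/2$ and $\varpi/2$. Its companion matrix and outlier locations are
\[
\widetilde W(\sft)=\widetilde W+\sft\sum_{j>r}\ell_js_j\by_j\by_j^{\top},\qquad
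\fa_i(\sft)=\theta_i+\frac{\phi^{1/2}}p\sum_{j=1}^p\frac{\sigma_j(\sft)}{1-\sigma_j(\sft)/\ts_i}.
\]
Differentiating, and using $\ts_i\asymp\phi^{1/2}$, we find
\[
\fa_i'(0)=\frac{\phi^{1/2}}p\sum_{j>r}\frac{\ell_j\sigma_j}{(1-\sigma_j/\ts_i)^2},\qquad|\fa_i''(\sft)|\lesssim\frac{\phi^{1/2}}{\ts_i}\lesssim1 .
\]
Let $\tl_i(\sft)$ be the $i$th largest eigenvalue of $\widetilde W(\sft)$. Theorem \ref{thm:values} (i), applied at $0$ and at $\sft=\pm n^{-1/4}$, gives
\begin{equation}\label{eq:shift}
\tl_i(\sft)-\tl_i=\sft\,\fa_i'(0)+O_\prec(n^{-1/2}),\qquad i\in[r].
\end{equation}

Put $\Omega_i=\tl_i\sum_{j>r}\ell_j\langle\tu_i,\bv_j\rangle^2$. By \eqref{eq:uq}, $\bw_i^{\top}\widetilde W(\sft)\bw_i=\tl_i+\sft\,\Omega_i$. The vectors $\bw_1,\dots,\bw_r$ are orthonormal, so Ky Fan's maximum principle yields
\[
\sft\sum_{i\le k}\Omega_i\le\sum_{i\le k}\big(\tl_i(\sft)-\tl_i\big),\qquad k\in[r].
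\]
Using \eqref{eq:shift} with both signs of $\sft$, we get $\sum_{i\le k}(\Omega_i-\fa_i'(0))\prec n^{-1/4}$. Taking differences in $k$ gives $\Omega_i=\fa_i'(0)+O_\prec(n^{-1/4})$. We divide by $\tl_i=\fa_i+O_\prec(n^{-1/2})$. Since $|\fa_i'(0)|\lesssim\fa_i\asymp\phi^{1/2}$,
\[
\sum_{j>r}\ell_j\langle\tu_i,\bv_j\rangle^2=\frac{\fa_i'(0)}{\fa_i}+O_\prec(\phi^{-1/2}n^{-1/4}).
\]
This proves \eqref{eq:sums}, because the terms $j\le r$ on its right-hand side contribute only $O(1/p)$. \qed

\begin{thebibliography}{99}
\small

\bibitem{bs10} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. 2nd ed., Springer, 2010.

\bibitem{bbp05} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.

\bibitem{bn11} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.

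\bibitem{bkyy16} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 2016.

\bibitem{cm24} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52, 2024. arXiv:2210.08571.

\bibitem{ding21} X. Ding. Spiked sample covariance matrices with possibly multiple bulk components. \emph{Random Matrices Theory Appl.} 10, 2021. arXiv:1708.06296.

\bibitem{dhw23} X. Ding, Y. Hu and Z. Wang. Two sample test for covariance matrices in ultra-high dimension. arXiv:2312.10796.

\bibitem{dly24} X. Ding, Y. Li and F. Yang. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

\bibitem{dw23} X. Ding and Z. Wang. Global and local CLTs for linear spectral statistics of general sample covariance matrices when the dimension is much larger than the sample size with applications. arXiv:2308.08646.

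\bibitem{hl19} J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175, 2019.

\bibitem{jing25} B.-Y. Jing, W. Li, J. Xie, Y. Zhang and W. Zhou. On convergence rates of spiked eigenvalue estimates: a general study of global and local laws in sample covariance matrices. arXiv:2511.02456.

\bibitem{johnstone01} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 2001.

\bibitem{ky17} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.

\bibitem{mm26} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

\bibitem{paul07} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 2007.

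\bibitem{edge26} \emph{Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy--Widom fluctuations at a random edge}. arXiv:2612.24223.

\bibitem{seo26} W. Seo. Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix. arXiv:2604.26178.

\bibitem{vsw19} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.

\end{thebibliography}

\end{document}
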